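\documentclass[reqno]{amsart}
\usepackage{amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Obs}{\operatorname{Obs}}
\allowdisplaybreaks

\begin{document}

\title[Neutral heat equation with a vanishing delay]{Null Controllability of a Neutral Stochastic Heat Equation with a Vanishing Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the one-dimensional neutral heat equation
$d[x(t)+\gamma x(t-r(t))]=[x_{\zeta\zeta}+1_\omega u]dt+\sigma dB^H$, with $0<|\gamma|<1$. The fractional noise has $H>1/2$ and acts inside the control interval $\omega$, and the delay decreases to zero at the terminal time $T$. We show that the critical rate of decrease for null controllability is $(T-t)^2$. For the delays $c(T-t)^2/(1-c(T-t))$, with $cT<1$, we compute the critical value of $c$ exactly. For $c$ in an interval just below this value, an exponentially small \emph{decrease} of the delay can destroy controllability. An example illustrates the results.
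\end{abstract}

\maketitle

\noindent\textbf{Keywords:} Null controllability. Neutral functional differential equations. Vanishing delay. Fractional Brownian motion.

\section{Introduction}

A control system is null controllable at time $T$ if each initial datum can be brought to zero at that time. This is the natural notion for parabolic equations, whose smoothing rules out arbitrary targets \cite{Tri}. The heat equation is null controllable from every open set \cite{LR}, but a memory term typically destroys the property \cite{GI,SV}. For a discrete delay in a lower order term, Ammar-Khodja et al.\ \cite{ABDM} proved null controllability when the delayed coefficient decays very fast as $t\to T$ outside the control region. Ait Benhassi, Fadili and Maniar \cite{AFM} extended this to degenerate equations and to variable delays that are bounded away from zero.

In a neutral equation the delay appears under the time derivative, so it belongs to the principal part. Time-dependent neutral equations driven by a fractional Brownian motion (fBm) were solved in \cite{BHL}. Lakhel \cite{Lak} studied their exact controllability, assuming that the control-to-state operator has a bounded right inverse. In his example, a neutral heat equation on $(0,\pi)$, that operator is compact and the assumption cannot hold. His general model, however, allows the neutral delay to vary and to vanish at time $T$. This suggests a question. \emph{Can a vanishing delay make the neutral heat equation null controllable, and is a smaller delay always better?}

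We answer it for the equation
\begin{equation}\label{eq}
\begin{cases}
d[x(t)+\gamma x(t-r(t))]=[x_{\zeta\zeta}(t)+1_\omega u(t)]dt+\sigma(t)dB^H(t),&0\le t\le T,\\
x(t)=\varphi(t),&-r(0)\le t\le0,
\end{cases}
\end{equation}
in $X=L^2(0,\pi)$, with Dirichlet conditions. Here $0<|\gamma|<1$, $\omega=(l_1,l_2)\subset(0,\pi)$ is a nonempty interval, and $L=\max(l_1,\pi-l_2)>0$. The delay $r$ is continuous and nonincreasing, and vanishes only at $T$. The noise has $H>1/2$ and acts inside $\omega$. We prove three results.

\begin{itemize}
\item The system is null controllable if $r(t)/(T-t)^2$ is small near $T$, and is not if this ratio is large near $T$ (Theorem \ref{A}).
\item For the delays
\begin{equation}\label{rc}
r_c(t)=\frac{c(T-t)^2}{1-c(T-t)},\qquad 0<cT<1,
\end{equation}
it is null controllable for $c<c^*$ and not for $c>c^*$. The constant $c^*$ is given by explicit integrals (Theorem \ref{B}).
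\item For $c$ in an interval $(c_\sharp,c^*)$, with $cT<1$, there is a delay $r\le r_c$, exponentially close to $r_c$ near $T$ together with its derivative, for which null controllability fails (Theorem \ref{C}).
\end{itemize}
Thus controllability is not monotone in the delay, and the asymptotic expansion of the delay at $T$ does not determine it. We do not treat $c=c^*$. We know of no earlier controllability result for a parabolic equation with a vanishing neutral delay and a localized control.

The positive half of Theorem \ref{A} adapts the Lebeau--Robbiano iteration \cite{LR}, in a feedback form like that of Xiang \cite{X}. For Theorem \ref{B}, a Laplace transform in $1/(T-t)$ turns \eqref{eq} into a wave equation along certain complex curves. Without delay, the passage from heat to waves is due to Ervedoza and Zuazua \cite{EZ}, and the sharp domain of analyticity of reachable states was found in \cite{MRR,DE}. The mechanism of Theorem \ref{C} resembles the delayed loss of stability in slowly varying analytic systems \cite{N}, which rough perturbations also destroy.

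Section 2 collects the tools. Section 3 states and proves the theorems, and Section 4 gives an example.

\section{Preliminaries}

Throughout, $\gamma$ and $r$ are as above, $\ell=\log(1/|\gamma|)$ and $h(t)=t-r(t)$. The inverse $g=h^{-1}$ is increasing and $1$-Lipschitz. In particular,
\begin{equation}\label{comp}
\|y\circ h\|_{L^2(t',t'')}\le\|y\|_{L^2(h(t'),t'')}.
\end{equation}
The points $t_0=0$, $t_{j+1}=g(t_j)$ increase to $T$. We put $I_j=[t_j,t_{j+1}]$.

\subsection{Scalar neutral equations}
For $\lambda\ge1$, $f\in L^2(0,T)$ and a continuous $\phi$, consider
\begin{equation}\label{sc}
z=y+\gamma y\circ h,\qquad z'=-\lambda y+f,\qquad y=\phi\ \text{ on }[-r(0),0].
\end{equation}
The integrated equation is a contraction for the norm $\sup e^{-\mu t}|y(t)|$ with $\mu$ large, so it has a unique continuous solution.

\begin{lemma}\label{energy}
Let $\kappa=(1-|\gamma|^{1/2})/16$, $0\le\mu\le\kappa\lambda$ and $\mu r(t')\le\ell/2$. Write $\tilde y=e^{\mu(t-t')}y$, and similarly $\tilde z,\tilde f$. Then, for $t'\le t\le T$,
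$$
\tilde z(t)^2+\lambda\int_{t'}^t\tilde y^2\le C_\gamma\Big(z(t')^2+\lambda\int_{h(t')}^{t'}y^2+\int_{t'}^t\tilde f^2\Big).
$$
\end{lemma}

\begin{proof}
Let $A=\|\tilde y\|_{L^2(t',t)}$ and $B=\|y\|_{L^2(h(t'),t')}$. We have $\tilde z=\tilde y+\gamma e^{\mu r}\tilde y\circ h$ with $|\gamma|e^{\mu r}\le|\gamma|^{1/2}$. By \eqref{comp}, $\|\tilde z\|_{L^2}\le2A+B$ and $\int\tilde y\tilde z\ge16\kappa A^2-AB$. Multiplying $\tilde z'=\mu\tilde z-\lambda\tilde y+\tilde f$ by $\tilde z$ gives
$$
\tfrac12\tilde z(t)^2-\tfrac12z(t')^2\le\kappa\lambda(8A^2+2B^2)-16\kappa\lambda A^2+\lambda AB+\|\tilde f\|_{L^2}(2A+B).
$$
Young's inequality finishes the proof.
\end{proof}

The adjoint equation is
\begin{equation}\label{adj}
m(t):=p(t)+\gamma p(g(t))=1+\gamma-\lambda\int_t^Tp,\qquad0\le t\le T.
\end{equation}
By contraction with the weight $e^{-\mu(T-t)}$, it has a unique continuous solution. This solution satisfies $p(T)=1$ and depends continuously on $g$ in the uniform norm. Putting the weight on $p'$ shows that $p$ is Lipschitz, and $C^1$ if $g$ is $C^1$. Set
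$$N=|p(0)|+\|p'\|_{L^1(I_0)}\ge\sup_{I_0}|p|.$$

\begin{lemma}\label{dual}
The solution of \eqref{sc} satisfies
$$
z(T)=p(0)\big(\phi(0)+\gamma\phi(h(0))\big)+\gamma\int_{I_0}p'\,(\phi\circ h)+\int_0^Tpf.
$$
For $f=0$, the functional $\phi\mapsto z(T)$ on $C[-r(0),0]$ has norm between $|\gamma|N$ and $2N$.
\end{lemma}

\begin{proof}
Integrate $(pz)'$, and use $\int_{t_1}^Tp'\,(y\circ h)=\int_0^T(p\circ g)'y$ and $m'=\lambda p$. The norm equals $(1+|\gamma|)|p(0)|+|\gamma|\|p'\|_{L^1(I_0)}$.
\end{proof}

\subsection{The phase function}
Let $G$ be the complex plane slit along $(-\infty,0]$ and along the horizontal rays where $1+\gamma e^\xi\le0$. These rays start on the line $\Re\xi=\ell$, and $G$ is simply connected. With principal square roots, define on $G$
$$
R(\xi)=\xi(1+\gamma e^\xi),\quad\sqrt R=\sqrt\xi\sqrt{1+\gamma e^\xi},\quad\Theta(\xi)=\int_0^\xi\frac{d\xi'}{\sqrt{R(\xi')}},\quad U=\Re\Theta.
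$$
Put $\xi_\gamma=+\infty$ if $\gamma>0$, $\xi_\gamma=\ell$ if $\gamma<0$, and
\begin{equation}\label{D}
D=\int_0^{\xi_\gamma}\frac{d\xi}{\sqrt{\xi(1+\gamma e^\xi)}}.
\end{equation}
On the imaginary axis,
\begin{equation}\label{imag}
\Theta(i\eta)=e^{i\pi/4}\int_0^\eta\frac{ds}{\sqrt{s(1+\gamma e^{is})}},\qquad\eta\ge0.
\end{equation}
The argument of the integrand is at most $\frac12\arcsin|\gamma|<\pi/4$ in modulus. So the real and imaginary parts of $\Theta(i\eta)$ both increase from $0$ to $\infty$, and
$$\Im\Theta(i\eta)=\Lambda\big(\Re\Theta(i\eta)\big)$$
defines an increasing homeomorphism $\Lambda$ of $[0,\infty)$. We also have
\begin{equation}\label{asy}
\Theta(\xi)=2\sqrt\xi+O(1),\qquad\Re\xi\le0.
\end{equation}
To see this, expand $(1+\gamma e^\xi)^{-1/2}$ in powers of $\gamma e^\xi$, and note that $\int_0^\xi e^{js}s^{-1/2}ds$ is bounded there, uniformly in $j\ge1$.

\begin{lemma}\label{curve}
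\begin{itemize}
\item[(a)] For $0<d<D$ there is an analytic curve $\Gamma_d:\mathbb R\ni\tau\mapsto\xi(\tau)\in G$, symmetric about the real axis, with $\xi(0)=\xi_d\in(0,\xi_\gamma)$ and $\Theta(\xi(\tau))=d+i\tau$. It satisfies $\Re\xi(\tau)>0$ exactly when $|\tau|<\Lambda(d)$, and $\xi(\tau)=-\tau^2/4+O(|\tau|)$ at infinity.
\item[(b)] Let $D_\sharp$ be the infimum of those $d$ for which $\Gamma_d$ meets $\{\Re\xi>\ell\}$. Then $D_\sharp<D$, and $D_\sharp\le\Theta(\ell)$ if $\gamma>0$.
\item[(c)] For $d>0$ there is an analytic curve $\hat\xi:(-d,d)\to\{\Re\xi<0\}$ with $(\hat\xi')^2=R(\hat\xi)$, $\hat\xi(0)<0$ and $\int_{\hat\xi(0)}^0|R|^{-1/2}=\Lambda(d)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $G^+$ be the upper half of $G$. The slits cut $G^+\cap\{\Re\xi>\ell\}$ into half-strips $\Sigma_0,\Sigma_1,\dots$, numbered upwards. Since $1/R$ decays exponentially, $U$ has a limit $D_j$ as $\Re\xi\to\infty$ in $\Sigma_j$, and $D_0=D$. On the lower and upper sides of a slit above the real axis, $\arg\sqrt R$ equals $\frac12\arg\xi+\frac\pi2$ and $\frac12\arg\xi-\frac\pi2$ respectively. So $U$ decreases to the right on the lower side and increases on the upper side. By induction, $D_j$ increases with $j$, and $U>D$ on all these slits.

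On the real axis, $U=0$ on $(-\infty,0]$, $U$ increases from $0$ to $D$ on $(0,\xi_\gamma)$, and $U=D$ beyond. Hence exactly one boundary point $\xi_d$ of $G^+$ has $U=d$.

Solve $\xi'=i\sqrt{R(\xi)}$ with $\xi(0)=\xi_d$. The solution enters $G^+$ and satisfies $\Theta(\xi(\tau))=d+i\tau$. At the end of its lifetime in $G^+$ it can accumulate neither at an interior point nor at a boundary point, so it tends to infinity.

For $0\le\Re\xi<\ell$ we have $|\arg\sqrt R|<\pi/2$, so $U(\xi)\ge U(i\Im\xi)$. The curve therefore has bounded height in this strip. It visits only finitely many $\Sigma_j$, and it is bounded in each of them because $D_j>d$. So it must leave the right half-plane. It can meet the imaginary axis only at $\tau=\Lambda(d)$. Now \eqref{asy} gives global existence and the asymptotics, and reflection gives the part $\tau<0$.

(b) If $\gamma>0$, then $\xi_d>\ell$ for $d>\Theta(\ell)$. If $\gamma<0$, then near $\ell$ we have $\xi-\ell\sim-\frac\ell4(D-\Theta)^2$. For $d$ close to $D$ and $\tau=2(D-d)$, this has positive real part.

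(c) Define $\hat\xi(0)$ by the stated integral, and solve $\hat\xi'=\sqrt{R(\hat\xi)}$ with $\sqrt R$ continued from $G^+$. Then $\Theta(\hat\xi(\vartheta))=\vartheta+i\Lambda(d)$. For $0<\vartheta<d$ the curve is bounded by \eqref{asy}, and it can meet neither axis. Reflect it for $\vartheta<0$.
\end{proof}

We also need an estimate for the equation $RF''-k^2F=b$, where $k\ge1$. Put $F_\pm=kF\pm\sqrt RF'$ and $[F]=|F_+|+|F_-|$. Then
\begin{equation}\label{pm}
dF_\pm=\pm(kF_\pm+b)\,d\Theta\pm\frac{R'}{4R}(F_+-F_-)\,d\xi.
\end{equation}
Along a path from $\xi_1$ to $\xi_2$ that avoids the zeros of $R$, Gronwall's lemma gives
\begin{equation}\label{ode}
[F](\xi_2)\le\exp\Big(k\int|dU|+\int\Big|\frac{R'}R\Big||d\xi|\Big)\Big([F](\xi_1)+2\int|b||d\Theta|\Big).
\end{equation}

\subsection{Fractional Brownian motion}
Let $B^H$ be a fBm on a probability space $(\Omega,\mathcal F,\mathbb P)$, with $H\in(\frac12,1)$, values in a separable Hilbert space $Y$, and trace class covariance $Q$. We use its natural filtration. For a deterministic $\psi$ with values in the $Q$-Hilbert--Schmidt operators $\mathcal L^0_2$, the Wiener integral satisfies
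$\mathbb E\|\int_0^t\psi\,dB^H\|^2\le C_H\|\psi\|^2_{L^{1/H}(0,t;\mathcal L_2^0)}$.
This follows from the covariance formula and the scalar inequality of \cite{MMV}. The next lemma is the usual bridge construction.

\begin{lemma}\label{bridge}
Let $\sigma:[0,T]\to\mathcal L_2^0(Y,H_0^2(\omega))$ be bounded and measurable. There is an adapted $v\in L^2(\Omega\times(0,T);H_0^2(\omega))$ such that the continuous process $Z(t)=\int_0^tv\,ds+\int_0^t\sigma\,dB^H$ vanishes at $T$.
\end{lemma}

\begin{proof}
Take $v(t)=-\int_0^t(T-s)^{-1}\sigma(s)dB^H(s)$. Then $\mathbb E\|v(t)\|^2\le C(T-t)^{2H-2}$, which is integrable. Fubini's theorem gives $Z(t)=-(T-t)v(t)$, which tends to $0$ in mean square.
\end{proof}

\section{Controllability Results}

Let $V=H_0^1(0,\pi)$ and $e_n=\sqrt{2/\pi}\sin n\zeta$. Histories $\varphi\in C([-r(0),0];V)$ are deterministic. A control is an adapted process $u\in L^2(\Omega\times(0,T);L^2(\omega))$.

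\begin{definition}
The solution of \eqref{eq} is $x=\sum x_ne_n$, where the $x_n$ are the continuous adapted processes such that $x=\varphi$ on $[-r(0),0]$ and $z=x+\gamma x\circ h$ satisfies
$$
z_n(t)=z_n(0)+\int_0^t\big(-n^2x_n+\langle1_\omega u,e_n\rangle\big)ds+\Big\langle\int_0^t\sigma\,dB^H,e_n\Big\rangle.
$$
\end{definition}

\begin{definition}
System \eqref{eq} is null controllable if for every history there is a control such that $x(T)=0$ almost surely.
\end{definition}

Note that $z(T)=(1+\gamma)x(T)$. Our assumptions are as follows.
\begin{itemize}
\item[$(\mathcal H.1)$] $0<|\gamma|<1$, and $\omega=(l_1,l_2)$ is nonempty with $L=\max(l_1,\pi-l_2)>0$.
\item[$(\mathcal H.2)$] $H\in(\frac12,1)$, and $\sigma:[0,T]\to\mathcal L_2^0(Y,H_0^2(\omega))$ is bounded and measurable.
\item[$(\mathcal H.3)$] $r$ is continuous and nonincreasing on $[0,T]$, and vanishes exactly at $T$.
\end{itemize}

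\begin{theorem}\label{A}
Assume $(\mathcal H.1)$--$(\mathcal H.3)$. There are $c_1,c_2\in(0,\infty)$, depending only on $\gamma$ and $\omega$, such that \eqref{eq} is
\begin{itemize}
\item[(i)] null controllable if $\limsup_{t\to T}r(t)/(T-t)^2<c_1$;
\item[(ii)] not null controllable if $\liminf_{t\to T}r(t)/(T-t)^2>c_2$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{B}
Assume $(\mathcal H.1)$--$(\mathcal H.2)$, let $r=r_c$ be given by \eqref{rc}, and put
$$c^*=\Lambda(D)^2/L^2,$$
with $D$ and $\Lambda$ defined by \eqref{D} and \eqref{imag}. Then \eqref{eq} is null controllable if $c<c^*$, and is not if $c>c^*$.
\end{theorem}

\begin{theorem}\label{C}
Assume $(\mathcal H.1)$--$(\mathcal H.2)$ and put $c_\sharp=\Lambda(D_\sharp)^2/L^2<c^*$. Let $c_\sharp<c<c^*$ and $cT<1$. There are $\varepsilon>0$ and a delay $r\in C^1[0,T]\cap C^\infty[0,T)$ satisfying $(\mathcal H.3)$ and
$$r\le r_c,\qquad|r-r_c|+|r'-r_c'|=O\big(e^{-\varepsilon/(T-t)}\big),$$
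for which \eqref{eq} is not null controllable.
\end{theorem}

We first remove the noise. With $Z$ and $v$ from Lemma \ref{bridge}, put $\tilde x(t)=\sum_{j\ge0}(-\gamma)^jZ(h^j(t))$, the sum stopping when $h^j(t)\le0$. This process is adapted, takes values in $H_0^2(\omega)$ and vanishes at $T$. It solves \eqref{eq} with zero history and control $\tilde u=v-\tilde x_{\zeta\zeta}$. So $x-\tilde x$ solves the noise-free equation with control $u-\tilde u$. Lemma \ref{energy} with $\mu=0$ then shows that $x\in L^2(0,T;V)$ and $z\in C([0,T];X)$ almost surely.

Adding $\tilde u$ turns a deterministic null control into one for \eqref{eq}, and taking expectations does the converse. \emph{From now on $\sigma=0$ and controls are deterministic.} By symmetry we assume $L=l_1$. We extend functions oddly in $\zeta$, so that no control acts on $(-L,L)$.

Let $\mathcal R$ be the set of values $z(T)$ reachable from $\varphi=0$. Write $p_n,N_n$ for $p,N$ with $\lambda=n^2$. For a finite real sequence $a$, put
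$$p_a(t)=\sum a_np_n(t)e_n,\qquad\Obs(a)=\|p_a\|_{L^2((0,T)\times\omega)}.$$
We call $\sum_{n\ge n_0}e^{-\delta n}e_n$ a \emph{$\delta$-tail}. It is a meromorphic function of $\zeta$ with a pole at $i\delta$.

\begin{lemma}\label{crit}
\begin{itemize}
\item[(a)] If $\psi\in X$ and $|\sum a_n\psi_n|\le C\Obs(a)$ for all $a$, then $\psi\in\mathcal R$.
\item[(b)] If $\sum a_n^2N_n^2\le C\Obs(a)^2$ for all $a$, the system is null controllable.
\item[(c)] If it is null controllable and $N_n\ge e^{-\delta n}$ for large $n$, then $\mathcal R$ contains a $\delta'$-tail for every $\delta'>\delta>0$.
\item[(d)] If it is null controllable, then $\|p_a'\|_{L^1(I_0;V')}\le C\Obs(a)$ for all $a$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from Lemma \ref{dual} and the Riesz theorem. The uncontrolled solution has $|z_n(T)|\le2N_n\sup|\varphi_n|\le CN_n/n$, so (a) gives (b). For (c), choose $\varphi_n$ of norm $O(e^{-(\delta'-\delta)n})$ so that the uncontrolled $z_n(T)$ equals $-e^{-\delta'n}$ for large $n$. For (d), the null control of least norm depends boundedly on $\varphi$, by the closed graph theorem. Use Lemma \ref{dual} and take the supremum over histories of norm one that vanish at both ends.
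\end{proof}

\begin{proof}[Proof of Theorem \ref{A}]
\textbf{Step 1: proof of (i).} The spectral inequality \cite{LR,LZ} gives $K>0$ such that $\|\psi\|\le e^{K\sqrt\nu}\|\psi\|_{L^2(\omega)}$ for $\nu\ge1$ and $\psi\in\operatorname{span}\{e_n:n^2\le\nu\}$. If $\Pi$ is the projection on this span, then $\Pi1_\omega$ has a right inverse $S$ of norm at most $e^{K\sqrt\nu}$.

Put $M=32K/\kappa$, $c_1=\ell/(2\kappa M^2)$ and $T_j=T-2^{-j}$. Use no control before $T_{j_0}$, with $j_0$ large. On $[T_j,T_{j+1}]$, $j\ge j_0$, take $\nu=4^jM^2$ and
$$u=-S\sum_{n^2\le\nu}(\nu-n^2)x_ne_n.$$
The low modes then solve \eqref{sc} with $\lambda=\nu$ and $f=0$. With $\mu=\kappa\nu$ we have $\mu r(T_j)\le\ell/2$.

Let $E_j^2=\|z(T_j)\|^2+\int_{h(T_j)}^{T_j}\|x\|_V^2$. Lemma \ref{energy} for the low modes gives $\|e^{\mu(t-T_j)}u\|_{L^2(T_j,T_{j+1};X)}\le C\nu e^{K\sqrt\nu}E_j$. Apply the lemma to the high modes as well. Since $h(T_{j+1})-T_j\ge2^{-j}/4$, we obtain
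$$
E_{j+1}\le C\nu e^{K\sqrt\nu-\kappa\nu2^{-j}/4}E_j\le e^{-3KM2^{j+1}}E_j,\qquad\|u\|_{L^2(T_j,T_{j+1};X)}\le e^{2KM2^j}E_j.
$$
Hence $u\in L^2$ and $z(T)=\lim z(T_j)=0$.

\textbf{Step 2: reachable states are analytic.} Let $\varphi=0$ and $\chi\in C_c^\infty(-L,L)$. Multiply $z_t=x_{\zeta\zeta}$ by $\chi^2z$ and use \eqref{comp}. With space-time $L^2$ norms for $x$,
$$\tfrac12\|\chi z(T)\|^2+(1-|\gamma|)\|\chi x_\zeta\|^2\le4\|\chi x_\zeta\|\,\|\chi'x\|.$$
The same holds for the $\zeta$-derivatives of mollifications of $x$. Using $j+1$ nested cut-offs, we get $\|\partial_\zeta^jz(T)\|_{L^2(-L/2,L/2)}\le(C_\gamma(j+1)/L)^{j+1}\|x\|$. So all elements of $\mathcal R$ are holomorphic in a disc $|\zeta|<\delta_0$, where $\delta_0>0$ depends only on $\gamma$ and $L$.

\textbf{Step 3: proof of (ii).} Suppose $r(t)\ge c(T-t)^2$ near $T$. Put $s_j=T-t_j$ and $\rho_j=|I_j|=r(t_{j+1})$. For large $j$ we have $s_j\ge s_{j+1}+cs_{j+1}^2$, and therefore eventually $s_j\le2/(cj)$. As $\rho_j$ is nonincreasing, eventually $\rho_j\le2s_{\lfloor j/2\rfloor}/j\le9/(cj^2)$.

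Let $A=2/(1-|\gamma|)$ and choose $\theta>0$ with $1+|\gamma|Ae^{A\theta}<A$. For large $\lambda$ put $J=\lceil3\sqrt{\lambda/(c\theta)}\rceil$. Then $\lambda(g(t)-t)\le\theta$ on $[t_J,T]$, and $\lambda s_J\le\sqrt{\theta\lambda/c}$.

We claim that $|p|<Am$ on $[t_J,T]$. This is true at $T$. If $|p|\le Am$ on $[t,T]$, then $|m'|\le A\lambda m$ there. So $m(t)>0$ and
$$|p(t)|\le m(t)+|\gamma|Am(g(t))\le(1+|\gamma|Ae^{A\theta})m(t)<Am(t).$$
The claim follows by continuity, and it gives $m(t_J)\ge(1+\gamma)e^{-A\lambda s_J}$.

Next let $M_j=\max(|m(t_j)|,\sup_{I_j}|p|)$, so that $M_0\le2N$. From $m'=\lambda p$ and $\gamma p\circ g=m-p$ we get $M_{j+1}\le|\gamma|^{-1}(2+\lambda\rho_j)M_j$. Since $\prod_{j\ge1}(1+y^2/j^2)\le e^{\pi y}$,
$$m(t_J)\le M_J\le\lambda^{O(1)}(2/|\gamma|)^Je^{3\pi\sqrt{\lambda/c}}N.$$
Thus $N_n\ge e^{-C_\gamma n/\sqrt c}$ for large $n$. If $C_\gamma/\sqrt c<\delta_0$, Step 2 and Lemma \ref{crit}(c) exclude null controllability.
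\end{proof}

\begin{proof}[Proof of Theorem \ref{B}]
We use the time variable $w=1/(c(T-t))$, which starts at $w_0=1/(cT)>1$. The map $h$ becomes $w\mapsto w-1$, and $dt=dw/(cw^2)$. With $k=\sqrt{\lambda/c}$, equation \eqref{adj} reads
\begin{equation}\label{adjw}
\big(p(w)+\gamma p(w+1)\big)'=k^2w^{-2}p(w),\qquad p(\infty)=1.
\end{equation}
We write $k_n=n/\sqrt c$. In Steps 1 and 2, $k$ is large and constants do not depend on it.

\textbf{Step 1: an upper bound.} We show that for every $\epsilon>0$, locally uniformly in $w\ge w_0$,
\begin{equation}\label{up}
|p(w)|+|p'(w)|\le Ce^{-(D-\epsilon)k},\qquad\text{and hence}\quad N\le Ce^{-(D-\epsilon)k}.
\end{equation}
Fix $0<d<D$. Let $\Psi$ solve $R\Psi''=k^2\Psi$ in $G$, with $\Psi(\xi_d)=1$ and $\Psi'(\xi_d)=0$. On $\Gamma_d$ we have $dU=0$ and $|R'/R||d\xi|\le C\,d\tau/(1+|\tau|)$. So \eqref{ode} gives $|\Psi(\xi(\tau))|\le C(1+|\tau|)^C$. Put
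$$\tilde p(w)=\frac1{2\pi i}\int_{\Gamma_d}e^{\xi w}\frac{\Psi(\xi)}{R(\xi)}\,d\xi.$$
Then $\tilde p$ and $\tilde p'$ are locally bounded, uniformly in $k$. Two integrations by parts give
$$\big(\tilde p(w)+\gamma\tilde p(w+1)\big)'=\frac1{2\pi i}\int_{\Gamma_d}e^{\xi w}\Psi\,d\xi=k^2w^{-2}\tilde p(w).$$

We compute $\tilde p(\infty)$ for fixed $k$. Far to the left, apply \eqref{ode} on the vertical segments from $\Gamma_d$ to the negative axis, where $\int|d\Theta|$ is bounded. This shows that $\Psi$ grows polynomially there. The origin is a regular singular point with exponents $0$ and $1$, so $\Psi$ has a limit $\Psi(0)$. We may therefore deform $\Gamma_d$ into the circle $|\xi|=1/w$ and the two sides of $(-\infty,-1/w]$. Rescaling $\xi$ by $w$ and using dominated convergence, we get $\tilde p(\infty)=\Psi(0)/(1+\gamma)$.

On $(0,\xi_d)$ the function $\Psi$ is positive, decreasing and convex. So $|\Psi_+-\Psi_-|\le2\Psi_-$, and \eqref{pm} gives $\Psi_-(\xi)\ge C_\xi^{-1}ke^{k(d-\Theta(\xi))}$. By convexity,
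$$\Psi(0)\ge\Psi(\xi)-\xi\Psi'(\xi)\ge C_\xi^{-1}e^{k(d-\Theta(\xi))}.$$
By uniqueness, $p=\tilde p/\tilde p(\infty)$. Taking $\xi$ small and $d$ close to $D$ proves \eqref{up}.

\textbf{Step 2: lower bounds.} For $\Re\xi\ge0$ let $P(\xi)=\int_{w_0}^\infty e^{-\xi w}p(w)w^{-2}dw$. By \eqref{adjw}, for $\Re\xi>0$,
$$
RP''-k^2P=b,\qquad b(\xi)=e^{-\xi w_0}m(w_0)+\gamma\xi\int_{w_0}^{w_0+1}e^{-\xi(w-1)}p(w)\,dw.
$$
We have $|b|\le CN$ on compact sets and on $[0,\infty)$. Also $k^2P(0)=1+\gamma-m(w_0)$, which tends to $1+\gamma$. On $(0,k^{-2}]$ we have $\xi|P''|\le C(k^2|P|+N)$, so Taylor's formula and Gronwall's lemma give
\begin{equation}\label{zero}
k^{-2}\le C|P(0)|\le C\big([P](k^{-2})+N\big).
\end{equation}
Apply \eqref{ode} along $\Gamma_d$ to $\xi_d$, and then along the real axis to $k^{-2}$. On this path $\int|dU|\le d$ and $\int|R'/R||d\xi|=O(\log k)$. By \eqref{zero} and \eqref{up}, for $0<d<D$,
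\begin{equation}\label{lowP}
[P](\xi)\ge k^{-C}e^{-dk},\qquad\xi\in\Gamma_d,\ \Re\xi>0.
\end{equation}

Since $P$ and $P'$ decay exponentially at $+\infty$, for $\xi\ge2\log k$ we have
$$P(\xi)=\int_\xi^\infty(s-\xi)\frac{k^2P(s)+b(s)}{R(s)}ds,\qquad k^2\int_\xi^\infty\frac{1+s-\xi}{|R(s)|}ds=o(1).$$
Hence $|P|+|P'|\le CN$ there. Now apply \eqref{ode} along the real axis from $2\log k$ to $k^{-2}$. If $\gamma<0$, follow the upper side of the slit and pass above $\ell$ on a small fixed half-circle. Then $\int|dU|\le D+\epsilon/2$, and again $\int|R'/R||d\xi|=O(\log k)$. So \eqref{zero} gives
\begin{equation}\label{lowN}
N\ge e^{-(D+\epsilon)k}.
\end{equation}

\textbf{Step 3: the case $c<c^*$.} Choose $d<d'<D$ and $\tau_0$ with $L\sqrt c<\tau_0<\Lambda(d)$. On $I=[-\tau_0,\tau_0]$ put $W_n(\tau)=(R^{-1/4}P_n)(\xi(\tau))$, where $\xi(\tau)$ runs along $\Gamma_d$. This is the Liouville transformation, and it gives
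$$W_n''+k_n^2W_n=qW_n-R^{-1/4}b_n,$$
where $q$ is smooth and independent of $n$. Thus $W=\sum a_nW_ne_n$ solves a wave equation $W_{\tau\tau}=c^{-1}W_{\zeta\zeta}+f$ with Dirichlet conditions. Since $|I|>2L\sqrt c$, the classical interior observability inequality (see \cite{Z}) and Duhamel's formula give
$$\sup_I\big(\|W\|+\|W_\tau\|_{V'}\big)\le C\big(\|W\|_{L^2(I\times\omega)}+\|f\|_{L^2(I;V')}\big).$$
As $\Re\xi(\tau)>0$ on $I$, the definition of $P$ gives $\|W\|_{L^2(I\times\omega)}\le C\Obs(a)$. With $\mathcal E_n^2=\int_I(|W_n|^2+n^{-2}|W_n'|^2)$, we obtain
$$\sum a_n^2\mathcal E_n^2\le C\Obs(a)^2+C\sum n^{-2}a_n^2(\mathcal E_n^2+N_n^2).$$
By \eqref{lowP} and \eqref{up}, $\mathcal E_n\ge e^{-d'k_n}\ge N_n$ for large $n$. So, for some $n_0$,
$$\sum a_n^2e^{-2d'k_n}\le C\Obs(a)^2+C\sum_{n\le n_0}a_n^2.$$

The last sum can be dropped. Otherwise there are sequences $a^j$ with left side $1$ and $\Obs(a^j)\to0$, and they have a nonzero weak limit point $a$. By \eqref{up}, the series $\sum a_np_n(w)e_n$ converges locally uniformly in $w$, is analytic in $\zeta$, and is a locally uniform limit point of the $p_{a^j}$. It vanishes on $\omega$, hence everywhere, which forces $a=0$. Therefore
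\begin{equation}\label{obs}
\sum a_n^2N_n^2\le C\sum a_n^2e^{-2d'k_n}\le C\Obs(a)^2,
\end{equation}
and Lemma \ref{crit}(b) gives null controllability.

\textbf{Step 4: sharp analyticity of reachable states.} We prove, for every $d>0$:
\begin{equation}\label{notail}
\text{if }\Lambda(d)<L\sqrt c,\text{ then $\mathcal R$ contains no $\delta$-tail with }\delta<d/\sqrt c.
\end{equation}
Let $\varphi=0$, and put $F(\xi,\zeta)=\int_0^Te^{\xi w(t)}x(t,\zeta)dt$ for $\Re\xi\le0$ and $|\zeta|<L$. The equation gives
$$F_{\zeta\zeta}(0,\cdot)=z(T),\qquad cRF_{\xi\xi}+F_{\zeta\zeta}=0\quad\text{for }\Re\xi<0.$$
For $\Re\xi<0$ the function $F$ is holomorphic in $\xi$, and hence smooth in $\zeta$.

Restrict $F$ to the curve of Lemma \ref{curve}(c). Then $\hat F(\vartheta,\zeta)=F(\hat\xi(\vartheta),\zeta)$ satisfies $c\mathcal A\hat F+\hat F_{\zeta\zeta}=0$, where $\mathcal A=\partial_\vartheta^2-(\hat\xi''/\hat\xi')\partial_\vartheta$. For each real $\zeta\in(-L,L)$, solve the hyperbolic problem
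$$\Phi_{yy}=c\mathcal A\Phi,\qquad\Phi|_{y=0}=\hat F,\qquad\Phi_y|_{y=0}=i\hat F_\zeta,$$
in $|\vartheta|+\sqrt c|y|<d$. The function $\Phi_y-i\Phi_\zeta$ solves the same equation with zero data. So $\Phi$ is holomorphic in $\zeta+iy$. Hence $F$ and $F_\xi$, taken at $\xi=\hat\xi(0)$, extend holomorphically to $|\Re\zeta|<L$, $|\Im\zeta|<d/\sqrt c$.

For real $\xi\in[\hat\xi(0),0)$, the equation $c|R|F_{\xi\xi}=F_{\zeta\zeta}$ is hyperbolic. Its characteristics travel the total distance $\Lambda(d)/\sqrt c$. Solve it on each horizontal line, starting from the extended data. The same uniqueness argument shows that $F(\xi,\cdot)$ extends holomorphically to the rectangle
$$|\Re\zeta|<L-\Lambda(d)/\sqrt c,\qquad|\Im\zeta|<d/\sqrt c.$$
On shrinking characteristic intervals, the energy $\int(c|R||F_\xi|^2+|F_\zeta|^2)$ stays bounded as $\xi\uparrow0$, because $|R|'/|R|$ is bounded above. So the functions $F_\zeta(\xi,\cdot)$ are locally bounded in $L^2$ of the rectangle and form a normal family. Therefore $z(T)=F_{\zeta\zeta}(0,\cdot)$ is holomorphic in the rectangle, which proves \eqref{notail}.

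\textbf{Step 5: the case $c>c^*$.} Choose $d>D$ with $\Lambda(d)<L\sqrt c$. If the system were null controllable, \eqref{lowN} and Lemma \ref{crit}(c) would give a $\delta$-tail in $\mathcal R$ for every $\delta>D/\sqrt c$. This contradicts \eqref{notail}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{C}]
Since $c>c_\sharp$, we can fix $d<D$, $\xi_*\in\Gamma_d$ and $\varrho>0$ such that
$$\Lambda(d)<L\sqrt c,\qquad\Re\xi_*>\ell+\varrho.$$
We keep $w=1/(c(T-t))$ and describe delays by their maps $g$. For $r_c$ we have $g_c'=(1+1/w)^{-2}$. We shall modify $g_c$ only near $T$, keeping
\begin{equation}\label{adm}
g\le g_c,\qquad g(T)=T,\qquad|g'-g_c'|\le2e^{-\varrho w}.
\end{equation}
Then $0<g'<1$ before $T$, so $r(t)=t-g^{-1}(t)$ satisfies $(\mathcal H.3)$ and the stated bounds, with $\varepsilon=\varrho/c$.

Let $K(g)\in[0,\infty]$ be the best constant in the inequality of Lemma \ref{crit}(d). Each $p_a$ depends continuously on $g$ in the uniform norm, and total variation is lower semicontinuous. So $K$ is lower semicontinuous in that norm. We construct $g$ with $K(g)=\infty$.

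\textbf{Step 1: the effect of one oscillation.} Let $g$ be smooth, satisfy \eqref{adm}, and equal $g_c$ near $T$. Let $I_j$ be its intervals. For large $j$ and $\chi\in C_c^\infty(t_j,t_{j+1})$ with $0\le\chi\le1$, put
$$g_M(t)=g(t)-\alpha_j\chi(t)\frac{1-\cos Mt}M,\qquad\alpha_j=e^{-\varrho w(t_{j+1})}.$$
For large $M$ this satisfies \eqref{adm}. Let $p^M$ be the corresponding adjoint solution. Then $p^M=p$ on $[t_{j+1},T]$, and $p^M\to p$ uniformly. Differentiating and iterating \eqref{adj} gives
$$p'=(-\gamma)^{j+1}(p\circ g^{j+1})'+\lambda\sum_{i=0}^j(-\gamma)^i(g^i)'\,p\circ g^i,$$
and the same formula holds for $p^M$ and $g_M$. On $I_0$ we have $g_M^i=g^i$ for $i\le j$. On $I_j$ we have, uniformly,
$$(p^M\circ g_M-p\circ g)'=-\alpha_j\chi\sin(Mt)\,p'\circ g+o(1).$$
Therefore, for every finite sequence $a$,
\begin{equation}\label{osc}
\lim_{M\to\infty}\|(p_a^M-p_a)'\|_{L^1(I_0;V')}=\frac2\pi\alpha_j|\gamma|^{j+1}\int_{I_j}\chi\,\|p_a'\circ g\|_{V'}\,dt.
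\end{equation}

\textbf{Step 2: an oscillation makes $K$ large.} We claim that for every $K_0$ and $j_0$ there are $j\ge j_0$ and $\chi$ such that $K(g_M)>K_0$ for all large $M$.

Suppose not, and enlarge $j_0$ so that $g=g_c$ on $[t_{j_0},T]$. By semicontinuity, $K(g)\le K_0$. So the limit in \eqref{osc} is at most $2K_0\Obs(a)$ for all $j\ge j_0$ and all $\chi$. Let $\chi\uparrow1$. Since $g'\le1$ and $w(t_j)-j$ is constant for $j\ge j_0$, we get
\begin{equation}\label{var}
\|p_a'\|_{L^1(I_{j+1};V')}\le Ce^{(\ell+\varrho)w(t_j)}\Obs(a),\qquad j\ge j_0.
\end{equation}

Put $\bar t=t_{j_0+1}$. The proof of Theorem \ref{B} applies on $[\bar t,T]$, and we mark the corresponding objects with a bar. Solving $m'=\lambda m-\lambda\gamma\,p\circ g$ backwards gives $\sup_{I_i}|p|\le4\sup_{I_{i+1}}|p|$. Hence $|p_n|\le C\bar N_n$ on $[0,\bar t\,]$. Since $c<c^*$, \eqref{obs} yields
$$\Obs(a)+\|p_a(\bar t\,)\|\le C\,\overline{\Obs}(a).$$
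With \eqref{var}, this gives $\|p_a(t)\|_{V'}\le Ce^{(\ell+\varrho)w(t)}\overline{\Obs}(a)$ on $[\bar t,T)$. Take the Laplace transform and its derivative at $\xi_*$:
$$\sum n^{-2}a_n^2\big(|\bar P_n(\xi_*)|^2+|\bar P_n'(\xi_*)|^2\big)\le C\,\overline{\Obs}(a)^2.$$
By \eqref{lowP} and Lemma \ref{crit}(a), $\bar{\mathcal R}$ contains a $\delta$-tail for every $\delta>d/\sqrt c$. This contradicts \eqref{notail}, applied with a slightly larger $d$.

\textbf{Step 3: conclusion.} Starting from $g_c$, apply Step 2 successively with $K_0=1,2,\dots$. Choose the perturbations with disjoint supports that tend to $T$. After the $i$-th one, $K>i$ on a uniform neighbourhood of the current map. Take the later values of $M$ so large that the limit $g$ lies in all these neighbourhoods. Then $g$ is smooth before $T$, is $C^1$ up to $T$, satisfies \eqref{adm}, and has $K(g)=\infty$. By Lemma \ref{crit}(d), the system is not null controllable.
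\end{proof}

\section{An Illustrative Example}

Take $T=1$ and $\omega=(1,3)$, so that $L=1$. Let $\beta^H$ be a scalar fBm with $H>1/2$, let $\sigma_0\in C_c^\infty(\omega)$, and consider
$$
\begin{cases}
d[x(t,\zeta)+\gamma x(t-r(t),\zeta)]=[x_{\zeta\zeta}(t,\zeta)+1_\omega(\zeta)u(t,\zeta)]dt+\sigma_0(\zeta)d\beta^H(t),\\
x(t,0)=x(t,\pi)=0.
\end{cases}
$$
For $r(t)=(1-t)^\alpha$ and any $0<|\gamma|<1$, Theorem \ref{A} gives null controllability when $\alpha>2$ and its failure when $0<\alpha<2$.

For the delays $r_c$, the constant of Theorem \ref{B} satisfies $c^*\sim4\log(1/|\gamma|)$ as $\gamma\to0$. Indeed, $\Lambda(d)/d\to1$ uniformly by \eqref{imag}, and the substitution $\xi=\ell s$ in \eqref{D} gives $D\sim2\sqrt\ell$.

The gap between $c_\sharp$ and $c^*$ is wide when $\gamma$ is close to $1$. For $0<\gamma<1$ and $0<\eta\le1$, the derivative of $\Theta(i\eta)$ has modulus at least $(2\eta)^{-1/2}$ and argument in $[\frac\pi4-\frac14,\frac\pi4]$. So $\Re\Theta(i)\ge1$, and $d/2\le\Lambda(d)\le d$ for $d\le1$. Moreover $D\ge2/\sqrt{1+e}>1$ and $D_\sharp\le\Theta(\ell)\le2\sqrt\ell$. Hence
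$$c^*\ge\tfrac14\quad\text{for }0<\gamma<1,\qquad c_\sharp\le4\log(1/\gamma)\quad\text{for }e^{-1/4}\le\gamma<1.$$
For $\gamma=0.999$ we get $c_\sharp<\frac1{200}<\frac15<c^*$. By Theorem \ref{B}, the system is null controllable with the delay $r_{1/5}$. By Theorem \ref{C}, it is not null controllable with a certain decreasing $C^1$ delay $r\le r_{1/200}$, which is at least forty times smaller than $r_{1/5}$ at every time.

\end{document}
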